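\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,thmtools,thm-restate}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}

\title{One entropy argument for causal and anticausal decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Garrido Mejia, Bl\"obaum, Sch\"olkopf and Janzing that Causal Maximum Entropy (CMAXENT), given all first and second moments, produces parallel decision boundaries in the causal and anticausal directions.
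The same argument covers both directions.
After whitening, only one coordinate of the covariates is correlated with the target.
Replacing the others by independent Gaussian noise respects the constraints of either problem, and it increases the entropy unless it changes nothing.
Both predictors therefore depend on that coordinate alone.
A second replacement, this time of the target, shows that the dependence is logistic or, in a limiting case, a threshold.
The proof is self-contained and holds for any number of covariates.
We also recover the identification of the two predictors with logistic regression and Linear Discriminant Analysis (LDA).
\end{abstract}

\section{Introduction}

Information about a target variable often comes from several sources, each of which covers only some of the covariates.
Many joint distributions agree with such information, so merging it into one predictor requires a rule for choosing among them.
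Maximum Entropy (MAXENT) is one such rule \citep{jaynes}.
Its causal version, CMAXENT, maximises the entropy of the causes first and the conditional entropy of the effects second \citep{sun,janzing21}.

How much does the merged predictor depend on the assumed causal order?
Garrido Mejia et al.\ \citep{source} answer this for a binary target and two continuous covariates with known first and second moments.
They obtain a logistic regression when the covariates cause the target, and LDA when the target causes the covariates.
Their analysis culminates in the theorem that the two decision boundaries have the same slope \citep[Section 3.4]{source}.
This is the theorem we reprove.

The original proof computes the two boundaries and then compares them.
Both optimisation problems are solved with Lagrange multipliers, building on \citep{janzing09}.
The causal normal vector is found by a Gaussian projection and the semi-graphoid axioms, and the anticausal one by Bayes' rule.
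The law of total covariance and the Sherman--Morrison formula then show that the two are proportional.
Classical work on least squares shortens parts of this.
With Gaussian covariates, Stein's lemma makes the logistic coefficients proportional to the least squares coefficients; see Brillinger \citep{brillinger}, the short proof in \citep[Proposition 3.1]{erdogdu}, and the extension beyond Gaussians in \citep{liduan}.
The corresponding fact for LDA goes back to Fisher \citep{fisher}; see \citep[Exercise 4.2]{hastie}.
Combining the two gives the simplest earlier proof we know.
It still solves two problems and applies a different identity to each solution.

The contributions of this article are the following.
\begin{itemize}
\item We obtain the common slope from one application of Gibbs' inequality, without solving either problem or distinguishing between them.
\item We obtain the shape of both predictors from a second application of the same inequality, so that no result of \citep{source} is assumed.
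\item As by-products, we determine when the causal problem has a solution, and what happens when a predictor-target covariance is missing.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and recalls Gibbs' inequality.
Section~\ref{sec:known} states the two problems and the main result, Theorem~\ref{th:main}.
Section~\ref{sec:partial} treats missing moments, and Section~\ref{sec:discussion} discusses the origin of the ingredients.
Proofs are in the appendices.
The main theorem needs only Appendix~\ref{app:main}.

\section{Notation and preliminaries}
\label{sec:prelim}

\subsection{Notation}

The target $Y$ takes values in $\{-1,1\}$ and the covariate vector $X$ in $\R^d$; the setting of \citep{source} is $d=2$.
Densities refer to Lebesgue measure in $x$ and counting measure in $y$, and are identified when they agree almost everywhere.
We use the same letter for a joint density, its marginals and its conditionals.
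We write $\N(x;\mu,S)$ for a Gaussian density and $\gamma$ for the standard Gaussian density in any dimension.
The \emph{predictor} of $p$ is $p(y\mid x)$.
Its \emph{decision boundary} under the 0-1 loss is the set where $p(1\mid x)=\frac12$.

\subsection{Maximum Entropy and Causal Maximum Entropy}

The entropy of a density is $H(p)=-\E_p[\log p]$.
It is defined in $[-\infty,\infty)$ whenever second moments are finite.
A \emph{solution} of an entropy maximisation problem is a feasible density whose entropy is finite and maximal.

In the second stage of CMAXENT the distribution of the cause is fixed.
Since $H(X,Y)=H(\text{cause})+H(\text{effect}\mid\text{cause})$, that stage maximises the \emph{joint} entropy, whichever variable is the cause.
Our tool is the following standard fact \citep{csiszar,cover}.

\begin{restatable}[Gibbs' inequality]{lem}{gibbs}\label{th:gibbs}
Let $p$ and $r$ be densities with $H(p)$ finite and $\E_p[\log r]=\E_r[\log r]$.
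Then $H(p)\le H(r)$, with equality only if $p=r$.
In particular, if $p$ is a solution and $r$ is feasible, then $p=r$.
\end{restatable}

\section{Known predictor covariances}
\label{sec:known}

As in \citep{source}, the available information is
\begin{equation}\label{eq:moments}
\E[Y]=q,\qquad \E[XY]=\phi,\qquad \E[X]=0,\qquad \E[XX^\top]=\Sigma.
\end{equation}
Here $|q|<1$, so that $Y$ is not constant, and $\Sigma$ is positive definite, as it must be for $X$ to have a density.
Except in Remark~\ref{rmk:zero} we take $\phi\ne0$.
We put
\[
w=\Sigma^{-1}\phi,\qquad \rho=(\phi^\top\Sigma^{-1}\phi)^{1/2}>0.
\]

\subsection{The causal direction}

When $X$ causes $Y$, the first stage selects $X\sim\N(0,\Sigma)$.
This follows from Lemma~\ref{th:gibbs}, because \eqref{eq:moments} fixes the mean of the Gaussian log-density.
The causal problem is therefore
\begin{equation}\label{eq:C}
\max_p\ H(p)\quad\text{subject to \eqref{eq:moments} and } X\sim\N(0,\Sigma).\tag{C}
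\end{equation}

\begin{restatable}[Logistic regression in the causal direction]{prop}{causal}\label{th:causal}
Define $t$ by $\int_t^\infty\gamma=(1+q)/2$.
Problem \eqref{eq:C} is feasible if and only if $\rho\le2\gamma(t)$, and then it has a unique solution.
Its predictor is a logistic regression if $\rho<2\gamma(t)$ and a deterministic threshold if $\rho=2\gamma(t)$.
\end{restatable}

\subsection{The anticausal direction}

When $Y$ causes $X$, the first stage has no freedom, since $\E[Y]=q$ forces $p(y)=(1+qy)/2$.
The anticausal problem is therefore
\begin{equation}\label{eq:A}
\max_p\ H(p)\quad\text{subject to \eqref{eq:moments}.}\tag{A}
\end{equation}

\begin{restatable}[LDA in the anticausal direction]{prop}{anticausal}\label{th:anticausal}
If \eqref{eq:A} is feasible, it has a unique solution, given by $p(x\mid y)=\N(x;\mu_y,S)$ with $\mu_y=y\phi/(1+qy)$ and $S=\Sigma-\phi\phi^\top/(1-q^2)$.
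Its decision rule is LDA, with normal vector $S^{-1}\phi$.
\end{restatable}

\subsection{The geometry of the decision boundaries}

We now state the main theorem.
Its proof uses neither of the two propositions.

\begin{restatable}[Equal slopes in both directions]{thm}{main}\label{th:main}
Let $p$ be a solution of \eqref{eq:C} or of \eqref{eq:A}.
\begin{enumerate}
\item[(i)] The predictor $p(y\mid x)$ depends on $x$ only through $w^\top x$.
\item[(ii)] There are $\alpha\in\R$, $\beta>0$ and $g\in\{\tanh,\sign\}$ with
$p(1\mid x)=\frac12\bigl(1+g(\alpha+\beta\,w^\top x)\bigr)$.
\end{enumerate}
Hence the causal and anticausal decision boundaries are parallel hyperplanes, with common normal vector $w=\Sigma^{-1}\phi$.
\end{restatable}

As in \citep{source}, slope means the orientation of the boundary.
The numbers $\alpha$ and $\beta$ may differ between the two directions.

\begin{rmk}\label{rmk:zero}
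If $\phi=0$, the product density $\frac{1+qy}{2}\,\N(x;0,\Sigma)$ is feasible for both problems, and \eqref{eq:moments} fixes the mean of its logarithm.
By Lemma~\ref{th:gibbs} it is the unique solution of both.
The two predictors are then the same constant, and there is no slope to compare.
\end{rmk}

\subsection{What is simpler?}

The earlier proofs have two layers.
One derives the parametric form of each solution, which shows that its boundary is a hyperplane.
The other identifies and compares the two normal vectors.
Even in its shortest version, the latter needs Gaussian integration by parts on the causal side, and the class means, the within-class covariance and a rank-one matrix identity on the anticausal side.

Part (i) replaces this whole layer by one observation: swapping the coordinates that are uncorrelated with $Y$ for independent noise preserves the constraints.
Part (ii) replaces the two $d$-dimensional multiplier calculations and the inversion by Bayes' rule with one logistic fit on a scalar covariate.
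Much of its proof checks that the fitted coefficients exist, which a formal multiplier calculation takes for granted.

\section{Partially known covariances}
\label{sec:partial}

The argument also applies when some covariances are missing from \eqref{eq:moments}, the situation of \citep[Section 4]{source}.

\begin{restatable}[Missing covariances]{cor}{missing}\label{th:missing}
Omit some entries of $\phi$, or some off-diagonal entries of $\Sigma$, from the constraints, and let $p$ be a CMAXENT solution in either direction.
\begin{enumerate}
\item[(i)] If $\E_p[XY]\ne0$, the decision boundary has normal vector $\E_p[XX^\top]^{-1}\E_p[XY]$.
\item[(ii)] If $d=2$ and only $\phi_2$ is omitted, the predictor depends on $x_1$ alone, and $\E_p[X_2Y]=\Sigma_{12}\phi_1/\Sigma_{11}$.
\end{enumerate}
\end{restatable}

By (i), the two directions can give different slopes only by filling in the missing moments differently.
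Part (ii) departs from \citep[Section 4.1]{source}, which suggests that the anticausal predictor can still use $X_2$.
The inferred $X_2$ may be correlated with $Y$, but it is independent of $Y$ given $X_1$.

\section{Discussion}
\label{sec:discussion}

The two problems differ only in a constraint on the distribution of $X$.
Both replacements in the proof respect that constraint, which is why the causal order does not affect the slope.

The equality of slopes and the identification of the two predictors are due to \citep{source}.
The models for one covariate, including the threshold limit, appear in \citep{janzing09}.
Our tools are classical as well.
That MAXENT makes subsystems independent when no constraint couples them is the system independence of Shore and Johnson \citep{shore}, and the proof of (i) is a variant of it.
The proof of (ii) is the duality between maximum conditional entropy and logistic likelihood \citep{berger,farnia}, together with the usual alternative between separated classes and a finite likelihood maximiser \citep{albert}.
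Fitting a scale along the least squares direction is the algorithmic idea of \citep{erdogdu}.

The causal half of the proof in \citep{source} also splits $X$ into a score and an uncorrelated remainder.
It splits along the unknown vector of multipliers, and it gets independence from the Gaussianity of $X$, which fails in the anticausal direction.
Our change is to split along $w$, which the constraints give in advance, and to get independence from maximality of the entropy, which holds in both directions.
We are not aware of an earlier proof of the theorem along these lines.

\appendix

\section{Proof of the equality of slopes}
\label{app:main}

\gibbs*
\begin{proof}
The inequality $\log s\le s-1$ shows that $\E_p[\log(r/p)]$, and hence $\E_p[\log r]$, is defined in $[-\infty,\infty)$, and that
\[
H(p)-H(r)=\E_p[\log(r/p)]\le\E_p[r/p]-1\le0.
\]
Equality forces $r=p$ on $\{p>0\}$, and hence almost everywhere.
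\end{proof}

\main*
\begin{proof}
Whiten and rotate: let $T=O\Sigma^{-1/2}$, with $O$ orthogonal and $T\phi=(\rho,0,\dots,0)^\top$.
Write $TX=(U,V)\in\R\times\R^{d-1}$, so that $w^\top X=(T\phi)^\top TX=\rho U$.
This change of variables adds the same constant to all entropies, so we may work with $(U,V)$.
The constraints become
\begin{equation}\label{eq:white}
\E[Y]=q,\quad \E[YU]=\rho,\quad \E[YV]=0,\quad (U,V)\text{ is centred with covariance }I,
\end{equation}
and in \eqref{eq:C} the vector $(U,V)$ must also be standard Gaussian.

\medskip\noindent
\emph{(i) Replace $V$ by noise.}
Let
\[
r(u,v,y)=p(u,y)\,\gamma(v).
\]
This density satisfies \eqref{eq:white}, and it makes $(U,V)$ standard Gaussian if $p$ does.
So it is feasible.
Moreover, $\log r=\log p(u,y)-\|v\|^2/2+\text{const}$ has the same mean under $p$ and $r$.
By Lemma~\ref{th:gibbs}, $p=r$.
Thus $V$ is independent of $(U,Y)$, and $p(y\mid u,v)=p(y\mid u)$.

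\medskip\noindent
\emph{(ii) Replace $Y$ by a draw from its logistic fit.}
For $(a,b)\in\R^2$ write $Z=a+bU$ and $z=a+bu$.
The logistic loss under $p$ satisfies
\[
L(a,b):=\E[\log(2\cosh Z)-YZ]\ \ge\ \E[\,|Z|-YZ\,]=:M(a,b)\ \ge\ 0.
\]
If $M(a,b)=0$ for some $(a,b)\ne0$, then $Y=\sign Z$ almost surely, because $U$ has a density and so $Z\neq0$ almost surely.

Otherwise $M$, which is continuous and positively homogeneous, is at least a positive multiple of $\|(a,b)\|$.
The continuous function $L$ then has a minimiser $(a,b)$.
The partial derivatives of its integrand are bounded by $2$ and $2|U|$, so we may differentiate under the expectation to get
\begin{equation}\label{eq:score}
\E[\tanh Z]=q,\qquad \E[U\tanh Z]=\rho.
\end{equation}
Now let
\[
r(u,v,y)=p(u,v)\,\frac{e^{yz}}{2\cosh z},\qquad\text{so that}\quad \E_r[Y\mid U,V]=\tanh Z.
\]
This density is feasible: it keeps the law of $(U,V)$, it keeps $\E[Y]$ and $\E[YU]$ by \eqref{eq:score}, and $\E_r[YV]=\E[V\tanh Z]=0$ by (i).
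Moreover, $\log r$ is $ay+buy$ plus a function of $(u,v)$, so it has the same mean under $p$ and $r$.
By Lemma~\ref{th:gibbs}, $p=r$.

In both cases $\E[Y\mid U,V]=g(a+bU)$ with $g\in\{\tanh,\sign\}$.
As $g$ is nondecreasing, $b\le0$ would give $\rho=\E[U(g(a+bU)-g(a))]\le0$.
Hence $b>0$, and (ii) holds with $\alpha=a$ and $\beta=b/\rho$.
The decision boundary is the hyperplane $\alpha+\beta\,w^\top x=0$.
\end{proof}

\section{The predictors in the causal and anticausal directions}

\causal*
\begin{proof}
Use the coordinates $(U,V)$ of Appendix~\ref{app:main}.
Since $U$ is standard Gaussian, $\E[\sign(U-t)]=q$ and $\E[U\sign(U-t)]=2\gamma(t)$.
Every feasible density therefore satisfies
\[
\rho-tq=\E[Y(U-t)]\le\E|U-t|=2\gamma(t)-tq,
\]
with equality exactly when $Y=\sign(U-t)$ almost surely.
Conversely, if $\theta:=\rho/(2\gamma(t))\le1$, then $\E[Y\mid U,V]=\theta\sign(U-t)+(1-\theta)q$ defines a feasible density $p$.
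If $\theta=1$, it is the only one.

If $\theta<1$, then $Y$ is not a function of $U$ under $p$, so $M$ vanishes only at the origin.
Minimising $L$ as in Appendix~\ref{app:main} gives $(a,b)$ satisfying \eqref{eq:score}.
The density $r=\gamma(u)\gamma(v)e^{yz}/(2\cosh z)$ is then feasible, and $\log r$ has the same finite mean under every feasible density.
By Lemma~\ref{th:gibbs}, $r$ is the unique solution.
\end{proof}

\anticausal*
\begin{proof}
The indicator of $\{Y=y\}$ is $(1+yY)/2$.
Under every feasible density we thus have $\E[X\mid Y=y]=\mu_y$, and $X-\mu_Y$ is centred with covariance $\Sigma-\E[\mu_Y\mu_Y^\top]=S$.
This matrix is positive definite because $X-\mu_Y$ has a density.
It follows that $r(x,y)=\frac{1+qy}{2}\,\N(x;\mu_y,S)$ is feasible, and that $\log r$ has the same finite mean under every feasible density.
By Lemma~\ref{th:gibbs}, $r$ is the unique solution.
Its log-odds are
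\[
\log\frac{r(x,1)}{r(x,-1)}=\log\frac{1+q}{1-q}+(\mu_1-\mu_{-1})^\top S^{-1}\Bigl(x-\frac{\mu_1+\mu_{-1}}2\Bigr).
\]
This is the LDA discriminant, and $\mu_1-\mu_{-1}=2\phi/(1-q^2)$.
\end{proof}

\section{Missing covariances}

\missing*
\begin{proof}
(i) Impose the omitted moments at the values they take under $p$.
This shrinks the feasible set of each stage of CMAXENT without removing the maximiser.
So $p$ is also a solution for its own full set of moments, and Theorem~\ref{th:main} applies.

(ii) Let $U$ and $V$ be $X_1$ and $X_2-(\Sigma_{12}/\Sigma_{11})X_1$, each scaled to unit variance.
The constraints fix $\E[Y]$ and $\E[YU]$, and require $(U,V)$ to be centred with covariance $I$, and Gaussian in the causal direction.
As in Appendix~\ref{app:main}, the density $p(u,y)\gamma(v)$ is feasible and equals $p$ by Lemma~\ref{th:gibbs}.
Hence the predictor depends only on $u$, and $\E_p[YV]=0$, which is the stated formula.
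\end{proof}

\end{document}
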